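# Polynomial estimating functions for jump-diffusions: how many moments are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two conditional moments suffice for efficient estimation of a continuous diffusion sampled at high frequency. The number needed in the presence of finite-activity jumps is determined here. For additive jumps with a positive density near zero and light tails, an exact first-order formula is derived for the Godambe information about the diffusion parameter in the first $N$ conditional moments, when $N$ grows as the sampling interval $\Delta$ shrinks. The formula yields necessary and sufficient conditions on $N$ for the existence of a polynomial martingale estimating function which is rate optimal, or efficient, along every high-frequency sampling scheme with an infinite time horizon. The critical order of $\log N$ is $\Delta^{-1/10}$ for bounded jumps, $\Delta^{-2/15}$ for Gaussian jumps, and $\Delta^{-1/5}$ for double exponential jumps. For lognormal jumps, no number of moments is enough.

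## 1 Introduction

Conditional moments are often available when the likelihood function is not. They can be computed explicitly for polynomial processes, with or without jumps [5], and they are the usual building blocks of martingale estimating functions [3]. For continuous diffusions observed at high frequency, nothing is lost by using them: the optimal combination of the first two is already efficient [11, 25].

This paper concerns an ergodic solution of
$$dX_t=a(X_t)\,dt+b(X_t,\beta)\,dW_t+dJ_t, \tag{1.1}$$
where $J$ is a compound Poisson process. The process is observed at times $i\Delta_n$, $i=0,\dots,n$, with $\Delta_n\to0$ and $n\Delta_n\to\infty$. The diffusion parameter $\beta$ can be estimated efficiently at rate $\sqrt n$ by discarding large increments [18, 23, 24]. Estimators based on a fixed set of integer moments do worse. This was shown for the Merton model in [1], and Gaussian quasi-likelihood estimators were found in [19] to converge only at rate $\sqrt{n\Delta_n}$.

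Jakobsen and Sørensen [12] studied general estimating functions that stay smooth as $\Delta\to0$. Their conditions for rate optimality require the limiting function to vanish wherever a jump can lead, and to have non-zero curvature at the starting point. These requirements conflict when the jumps have a positive density near zero. They observed that the score function avoids the conflict by becoming discontinuous in the limit, whereas smoothness is natural for estimating functions built from conditional moments.

There is an intermediate possibility. For fixed $\Delta$, the information in the first $N$ moments increases to the Fisher information whenever polynomials are dense, see [7, 13]. One may therefore keep to conditional moments and let their number depend on $\Delta$. We ask how large $N(\Delta)$ must be. To our knowledge this has not been considered before, and the results just quoted keep either $N$ or $\Delta$ fixed.

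We show that the Godambe information per observation in the first $N$ conditional moments is asymptotically
$$\int\frac{\partial_\beta b^2(x,\beta)^\star\,\partial_\beta b^2(x,\beta)}{2b^4(x,\beta)+\dfrac{\kappa}{\Delta\,\tau(N)^5}}\;\pi(dx). \tag{1.2}$$
Here $\pi(dx)$ is the invariant law, $\kappa=45\pi q(0)$ if the Lévy density $q$ is continuous at zero, and $\tau(N)$ is an explicit functional of the tails of the jump distribution. Rate optimality is possible exactly when $\Delta\tau(N)^5$ stays away from zero, and efficiency exactly when it diverges. For Gaussian jumps, $\tau(N)$ is of order $(\log N)^{3/2}$, so rate optimality takes $\exp(c\Delta^{-2/15})$ moments. For sufficiently heavy tails, all moments together carry information of order $\Delta$ only.

Formula (1.2) can be understood as follows. A polynomial of degree $N$ in the increment, if it has moderate variance, cannot resolve details finer than $1/\tau(N)$ near zero. Jumps below this size occur with probability of order $\Delta/\tau$ and are mistaken for diffusion. They add a variance of order $\Delta\tau^{-5}$ to the variance $2b^4\Delta^2$ of the squared Brownian increment. The resolution improves slowly with $N$ because of intervals containing many jumps. These make both tails of the increment nearly exponential, even when the individual jumps are bounded.

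Logarithmic rates of polynomial approximation under exponential weights go back to [8], and recent results include [4, 14, 15]. We borrow several techniques from this area. The passage by duality to analytic functions is used in [14, 20], the combination of the Poisson integral with Jensen's inequality in [15], and normal families of rescaled polynomials in [17]. The estimates in [15] concern a fixed symmetric weight and hold up to constant factors in the exponent. Formula (1.2) requires the exact constant, for asymmetric transition laws that vary with $N$.

Section 2 contains the assumptions and definitions. The information is evaluated in Section 3, and the consequences for estimators are drawn in Section 4. Section 5 states the main lemmas, derives the theorems from them, and then proves the lemmas. Appendix A collects tail estimates and two results on polynomials.

## 2 Preliminaries

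We write $M^\star$ for the transpose of $M$, treat $\partial_\beta f$ as a row vector for real $f$, and order symmetric matrices in the usual way. The real polynomials of degree at most $N$ are denoted by $\mathcal P_N$, the $L^k$-norm by $\|\cdot\|_k$, and $y^\pm=\max(\pm y,0)$. Positive constants $c,C$ may change from line to line, but do not depend on $\Delta$, $N$, $n$, $\beta$, or the starting point.

### 2.1 Model

In (1.1), $W$ is a standard Wiener process independent of $J$, and $\beta$ belongs to an open set $\Theta\subseteq\mathbb R^d$. The Lévy measure $\nu$ of $J$ has mass $\lambda\in(0,\infty)$, and $Z$ denotes a variable with law $\nu/\lambda$. Both $a$ and $\nu$ are known.

**Assumption 2.1.**

(i) The functions $a$ and $b$ are $C^\infty$, and all their derivatives of positive order are bounded. Moreover, $0<\inf b\le\sup b<\infty$.

(ii) The measure $\nu$ has moments of all orders.

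(iii) Under the true parameter $\beta_0$, the process is stationary and ergodic, and its invariant law $\pi$ has moments of all orders. The matrix
$$\mathcal I=\int\frac{\partial_\beta b^2(x,\beta_0)^\star\,\partial_\beta b^2(x,\beta_0)}{2b^4(x,\beta_0)}\,\pi(dx)$$
is positive definite. ⋄

The matrix $\mathcal I$ is the Fisher information for $\beta$ conjectured in [12]. Local asymptotic normality was later established, under further conditions, in [23].

For $z>0$, put $H_\pm(z)=-\log\mathbb P(\pm Z\ge z)$.

**Assumption 2.2.**

(i) Near zero, $\nu$ has a Lebesgue density $q$ with one-sided limits $q_\pm=q(0\pm)\in(0,\infty)$.

(ii) For each sign, either $H_\pm$ is eventually infinite, or $H_\pm(z)\sim zh_\pm(z)$ as $z\to\infty$ for a positive, non-decreasing function $h_\pm$. ⋄

Under this assumption we fix $\delta\in(0,1)$ and $q_0>0$ with $q_0\le q\le1/q_0$ on $[-3\delta,3\delta]$.

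The tails of $\nu$ enter the results through
$$s_\pm(L)=\inf_{z>0}\frac{L+H_\pm(z)}{z},\qquad \tau(N)=\frac1{2\pi}\int_0^{\log N}\big(s_+(L)+s_-(L)\big)\,dL. \tag{2.1}$$
By Lemma A.1, $c\log N\le\tau(N)\le C\log^2N$ for large $N$.

The small jumps enter through a constant. Let $PW$ be the Paley–Wiener space of real functions $f(u)=\int_{-1}^1\phi(t)e^{itu}dt$ with $\phi\in L^2$, and define
$$\mathcal Q(f)=q_-\int_{-\infty}^0f^2+q_+\int_0^\infty f^2,\qquad \kappa=\inf\{\mathcal Q(f):f\in PW,\ f(0)=f'(0)=0,\ f''(0)=2\}. \tag{2.2}$$
The constraints say that $\int\phi=\int t\phi=0$ and $\int t^2\phi=-2$. The solution of least norm is the Legendre polynomial $\phi(t)=-\frac{15}4(3t^2-1)$, for which $\int f^2=2\pi\int\phi^2=45\pi$. Hence
$$45\pi\min(q_+,q_-)\le\kappa\le45\pi\max(q_+,q_-),$$
and $\kappa=45\pi q(0)$ when $q$ is continuous at zero.

### 2.2 Estimating Functions

Let $\mathbb E_{x,\beta}$ denote expectation when $X_0=x$ and the parameter is $\beta$. Put $e_N(y)=(y,\dots,y^N)^\star$.

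**Definition 2.3.** A *polynomial estimating function of degree* $N=N(\Delta)$ has the form
$$G_n(\beta)=\frac1{n\Delta_n}\sum_{i=1}^ng(\Delta_n,X_{i\Delta_n},X_{(i-1)\Delta_n},\beta),$$
$$g(\Delta,y,x,\beta)=\Lambda(\Delta,x,\beta)\big(e_N(y)-\mathbb E_{x,\beta}\,e_N(X_\Delta)\big),$$
where the $d\times N$ matrix $\Lambda$ is measurable in $x$ and $C^1$ in $\beta$. It is *regular* if the following holds under $\beta_0$ for each sufficiently small $\Delta$, with $g$ evaluated at $(y,x)=(X_\Delta,X_0)$:

- the matrix $\Gamma_\Delta=\mathbb E\,gg^\star(\beta_0)$ is finite;
- $\partial_\beta g$ is dominated by an integrable variable for $\beta$ near $\beta_0$;
- the matrix $B_\Delta=\mathbb E\,\partial_\beta g(\beta_0)$ is invertible. ⋄

These are the standard conditions for a fixed sampling interval. Nothing is assumed about the dependence of $\Lambda$ on $\Delta$. A *$G_n$-estimator* solves $G_n(\beta)=0$ with probability tending to one.

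Let $D=\partial_\beta\mathbb E_{x,\beta}\,e_N(X_\Delta)$ and $\Sigma=\operatorname{Var}_{x,\beta}e_N(X_\Delta)$. The information in the first $N$ conditional moments is
$$I_N(\Delta,x,\beta)=D^\star\Sigma^{-1}D,\qquad \mathcal I_N(\Delta)=\int I_N(\Delta,x,\beta_0)\,\pi(dx).$$
Since $B_\Delta=-\int\Lambda D\,d\pi$ and $\Gamma_\Delta=\int\Lambda\Sigma\Lambda^\star d\pi$, the Cauchy–Schwarz inequality shows that $\Gamma_\Delta$ is invertible and gives the Godambe–Heyde bound [10]
$$B_\Delta^\star\Gamma_\Delta^{-1}B_\Delta\le\mathcal I_N(\Delta). \tag{2.3}$$
Equality holds for $\Lambda=D^\star\Sigma^{-1}$. With $Y=X_\Delta-x$, we also have
$$v^\star I_Nv=\max_{0\ne p\in\mathcal P_N}\frac{\big(\partial_\beta\mathbb E_{x,\beta}\,p(Y)\,v\big)^2}{\mathbb E_{x,\beta}\,p(Y)^2},\qquad v\in\mathbb R^d. \tag{2.4}$$

## 3 Asymptotic theory for the information

Throughout, we write
$$\rho=\Delta\,\tau(N)^5,\qquad \mathcal I[\rho]=\int\frac{\partial_\beta b^2(x,\beta_0)^\star\,\partial_\beta b^2(x,\beta_0)}{2b^4(x,\beta_0)+\kappa/\rho}\,\pi(dx).$$
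The eigenvalues of $\mathcal I[\rho]$ are of exact order $\min(1,\rho)$.

**Theorem 3.1.** Suppose that Assumptions 2.1 and 2.2 hold, and that $N=N(\Delta)$ satisfies
$$\log N\ge\log^5(1/\Delta) \tag{3.1}$$
for small $\Delta$. Then, as $\Delta\to0$, uniformly for $|x|\le\Delta^{-1/4}$ and $\beta\in\Theta$,
$$\big(2b^4(x,\beta)+\kappa/\rho\big)\,I_N(\Delta,x,\beta)=\partial_\beta b^2(x,\beta)^\star\,\partial_\beta b^2(x,\beta)+o(1). \tag{3.2}$$
Moreover, $\mathcal I_N(\Delta)=\mathcal I[\rho]+o(\min(1,\rho))$. ⋄

Condition (3.1) excludes only degrees far below the critical one. Since the information increases with $N$, the theorem gives $\mathcal I_N(\Delta)=O(\Delta\log^{50}(1/\Delta))$ for all smaller degrees.

**Example 3.2.** The table evaluates (2.1) for three jump distributions satisfying Assumption 2.2. The middle columns are asymptotic equivalents. The last column is the order of $\log N$ at which $\rho$ is of order one.

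| Jump distribution | $s_\pm(L)$ | $\tau(N)$ | Critical $\log N$ |
|---|---|---|---|
| Bounded, with endpoints $-z_-<0<z_+$ | $L/z_\pm$ | $\frac{1}{4\pi}\big(\frac1{z_+}+\frac1{z_-}\big)(\log N)^2$ | $\Delta^{-1/10}$ |
| Gaussian with variance $\sigma^2$ [21] | $\sqrt{2L}/\sigma$ | $\frac{2\sqrt2}{3\pi\sigma}(\log N)^{3/2}$ | $\Delta^{-2/15}$ |
| Double exponential with rates $\eta_\pm$ [16] | $\eta_\pm$ | $\frac{\eta_++\eta_-}{2\pi}\log N$ | $\Delta^{-1/5}$ |

In each case, $\Delta^{-k}$ moments improve on the order $\Delta$ by at most a power of $\log(1/\Delta)$, however large $k$ is. ∘

For heavier tails, increasing the degree does not change the order of the information at all.

**Theorem 3.3.** Suppose that Assumption 2.1 holds, and that $\nu(dz)\ge c\exp(-C|z|^\gamma)\,dz$ either on $\mathbb R$ with $0<\gamma<1$, or on a half-line with $0<\gamma<1/2$. Then
$$\sup_N\|\mathcal I_N(\Delta)\|=O(\Delta)\quad\text{as }\Delta\to0.$$
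⋄

This applies, for instance, to lognormal jumps.

## 4 Rate optimality and efficiency

A *sampling scheme* is a sequence with $\Delta_n\to0$ and $n\Delta_n\to\infty$. For exact martingale estimating functions, the rate optimality and efficiency theorems of [12, 25] hold along every such scheme. We ask for the same property.

**Definition 4.1.** An estimating function is *rate optimal* if, along every sampling scheme, there is a $G_n$-estimator for which $\sqrt n(\hat\beta_n-\beta_0)$ is tight. It is *efficient* if, along every sampling scheme, there is one for which $\sqrt n(\hat\beta_n-\beta_0)$ converges in law to $\mathcal N_d(0,\mathcal I^{-1})$. ⋄

The next theorem shows that the information in Theorem 3.1 is attained by an estimator. We write $\tau_n$ and $\rho_n$ for the values of $\tau(N)$ and $\rho$ at $\Delta=\Delta_n$.

**Theorem 4.2.** Under the assumptions of Theorem 3.1, there is a regular polynomial estimating function of degree $N(\Delta)$ such that, along every sampling scheme, a consistent $G_n$-estimator exists and satisfies
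$$\hat\beta_n-\beta_0=O_{\mathbb P}\big((n\min(1,\rho_n))^{-1/2}\big).$$
If $\rho_n\to\infty$ or $n\Delta_n/\tau_n\to\infty$, then $\sqrt n\,\mathcal I[\rho_n]^{1/2}(\hat\beta_n-\beta_0)$ is asymptotically standard normal. ⋄

The condition $n\Delta_n/\tau_n\to\infty$ says that the sample contains many jumps too small to be resolved.

**Theorem 4.3.** Suppose that Assumptions 2.1 and 2.2 hold, and let $N(\Delta)\ge2$ be arbitrary. Among the regular polynomial estimating functions of degree $N(\Delta)$,

(i) a rate optimal one exists if and only if $\liminf_{\Delta\to0}\Delta\,\tau(N(\Delta))^5>0$;

(ii) an efficient one exists if and only if $\Delta\,\tau(N(\Delta))^5\to\infty$.

Under the assumptions of Theorem 3.3 instead, none is rate optimal, whatever the degree. ⋄

For Gaussian jumps, the two conditions read $\liminf\Delta^{2/15}\log N>0$ and $\Delta^{2/15}\log N\to\infty$.

**Remark 4.4.** The necessity statements use schemes with long time horizons. Along a single prescribed scheme, (2.3) and Theorem 3.1 still bound every estimator whose limit law is governed by its sandwich covariance matrix. They make no claim about the limit law when the variance of the estimating function is dominated by increments too rare to appear in the sample.

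Unknown drift or jump parameters can only reduce the Godambe information about $\beta$, so the upper bounds persist in that case. Attainment is proved here only for known $a$ and $\nu$. ∘

## 5 Proofs

Except in the proofs of Theorems 4.2 and 4.3, $\mathbb E$ means $\mathbb E_{x,\beta}$. Unless otherwise stated, estimates hold as $\Delta\to0$, uniformly for $|x|\le\Delta^{-1/4}$ and $\beta\in\Theta$. Assumption 2.1 is always in force. We write
$$b=b(x,\beta),\qquad Y=X_\Delta-x,\qquad \chi=W_\Delta^2/\Delta-1,\qquad A=\{\text{no jump in }[0,\Delta]\}.$$

By the Burkholder–Davis–Gundy and Gronwall inequalities, for all $x$, $t\le1$ and $k\ge2$,
$$\mathbb E\Big(\sup_{s\le t}|X_s-x-J_s|^k\,\Big|\,J\Big)^{1/k}\le C_k\Big(\sqrt t+t|x|+t\sup_{s\le t}|J_s|\Big). \tag{5.1}$$
For $|x|\le\Delta^{-1/4}$, it follows that
$$\|(Y-a(x)\Delta-bW_\Delta)1_A\|_k=O(\Delta),\qquad \|(Y^2-b^2W_\Delta^2)1_A\|_k=O(\Delta^{5/4}). \tag{5.2}$$

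### 5.1 Main Lemmas

**Lemma 5.1.** There is a random row vector $S$ such that $\partial_\beta\mathbb E\,p(Y)=\mathbb E(p(Y)S)$ for every polynomial $p$. It satisfies $\|S\|_2\le C$ for all $x$ and $\Delta\le1$. For $|x|\le\Delta^{-1/4}$,
$$\Big\|S-\frac{\partial_\beta b^2}{2b^2}\,\chi1_A\Big\|_2\le C\sqrt\Delta.$$
⋄

**Lemma 5.2.** Let $1\le\tau\le\Delta^{-1/4}$. Suppose that $p$ is a real polynomial with $\mathbb E\,p(Y)^2\le\Delta/\tau$, and that $f(\zeta)=p(\zeta/\tau)$ is bounded by a fixed constant on the complex disc $|\zeta|\le2$. Then, with $\epsilon=\tau^{-1}+\Delta^{1/4}$,
$$|f(0)|+|f'(0)|=O(\epsilon),\qquad \mathbb E(p(Y)\chi1_A)=\tau^2\Delta\big(b^2f''(0)+O(\epsilon)\big),$$
$$\partial_\beta\mathbb E\,p(Y)=\tau^2\Delta\big(\tfrac12f''(0)\,\partial_\beta b^2+O(\epsilon)\big).$$
⋄

**Lemma 5.3.** The measure $\mathbb P(Y\in dy,\,A^c)$ has a density $\psi$ with the following properties.

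(i) Under Assumption 2.2, uniformly for $|y|\le\delta$,
$$\psi(y)\ge(1-o(1))\,\Delta\inf_{|z-y|\le2\Delta^{1/3}}q(z).$$

(ii) Under Assumption 2.2, uniformly for $\pm y>\delta$, and with $L=\log((2+|y|)/\Delta)$,
$$-\log\psi(y)\le(1+o(1))\,|y|\,s_\pm(L)+CL^4\sqrt{1+|y|}+C\Delta L|y|. \tag{5.3}$$

(iii) Under the assumptions of Theorem 3.3, $\psi(y)\ge c\Delta\exp(-C|y|^\gamma)$ on $\mathbb R$ or on a fixed half-line, respectively. ⋄

**Lemma 5.4.** Under the assumptions of Theorem 3.1, let $\bar\tau=\min(\tau(N),\Delta^{-1/4})$. There are polynomials $p_\Delta\in\mathcal P_N$, not depending on $x$ or $\beta$, such that
$$p_\Delta(Y)=b^2W_\Delta^2+V+R,$$
where $V=0$ on $A$, $|V|\le C\bar\tau^{-2}$, $\mathbb EV^2=(\kappa+o(1))\Delta\bar\tau^{-5}$, and $\|R\|_2=o(\Delta)$. Furthermore, $\mathbb E|p_\Delta(Y)|\le C\Delta$ and
$$\partial_\beta\mathbb E\,p_\Delta(Y)=\Delta\big(\partial_\beta b^2+o(1)\big),\qquad \operatorname{Var}p_\Delta(Y)=(1+o(1))\,\Delta^2(2b^4+\kappa/\rho). \tag{5.4}$$
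⋄

### 5.2 Proofs of Main Theorems

**Proof of Theorem 3.1.** Inserting $p_\Delta-\mathbb E\,p_\Delta(Y)$ in (2.4) and using (5.4) gives the lower bound in (3.2).

For the upper bound, take any sequence $\Delta\to0$, with accompanying $x$, $\beta$ and unit vectors $v$. Passing to a subsequence, assume that $b\to b_\infty$, $\partial_\beta b^2\,v\to\omega$, and $\rho\to\rho_\infty\in[0,\infty]$. It is enough to show, along a further subsequence, that
$$\limsup\,(2b^4+\kappa/\rho)\,v^\star I_Nv\le\omega^2. \tag{5.5}$$
If $\rho_\infty=\infty$, this follows from $v^\star I_Nv\le\mathbb E(Sv)^2\to\omega^2/(2b_\infty^4)$.

Suppose then that $\rho_\infty<\infty$. Write $\tau=\tau(N)$ and $\ell=\log N$, so that $c\ell\le\tau\le C\Delta^{-1/5}$. Let $p$ attain the maximum in (2.4), normalised by $\mathbb E\,p(Y)^2=\Delta/\tau$. We verify the conditions of Lemma A.3.

Let $T=N\ell$. Define $Q(y)$ as $0$ for $|y|\le\delta$, and as the right-hand side of (5.3) for $\delta<|y|\le T$. By Lemma 5.3, $\Delta e^{-Q}\le C\psi$ on $[-T,T]$, so
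$$\int_{-T}^Tp^2e^{-Q}\,dy\le C/\tau.$$
On $[-N,N]$ we have $Q\le CN\ell$ by Lemma A.1, and hence $\int_{-N}^Np^2\le e^{CN\ell}$. Expansion in Legendre polynomials gives, for $|y|\ge N$,
$$p(y)^2\le(N+1)^2(2|y|/N)^{2N}\int_{-N}^Np^2\le|y|^{C_1N}.$$
Put $Q(y)=(C_1N+2)\log|y|$ for $|y|>T$. Then $\int_{\mathbb R}p^2e^{-Q}\le C/\tau$, and $\int_{|y|>T}Q(y)y^{-2}dy=O(1)$.

For $|y|>\delta$, we have $L\le\log(3|y|/(\delta\Delta))$. By (3.1), this bound equals $(1+o(1))\ell$ at $|y|=T$. Integrating the three terms of (5.3), we obtain
$$\int_{\delta<|y|\le T}\frac{Q(y)}{y^2}\,dy\le(1+o(1))\int_0^{(1+o(1))\ell}(s_++s_-)+C\log^4(1/\Delta)+C\Delta\ell^2.$$
The last two terms are $o(\ell)$. By Lemma A.1(i), the first is at most $(2\pi+o(1))\tau$. Lemma A.3 therefore applies, and along a subsequence $p(\cdot/\tau)$ converges locally uniformly on $\mathbb C$ to some $f\in PW$.

By Lemma 5.2, $f(0)=f'(0)=0$. The same lemma, with the Cauchy–Schwarz inequality and $\mathbb E\chi^2=2$, gives
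$$\liminf\frac\tau\Delta\,\mathbb E(p(Y)^21_A)\ge\tfrac12\rho_\infty b_\infty^4f''(0)^2.$$
Since $\tau\Delta^{1/3}\to0$, Lemma 5.3(i) and Fatou's lemma give
$$\liminf\frac\tau\Delta\,\mathbb E(p(Y)^21_{A^c})=\liminf\int p(u/\tau)^2\,\frac{\psi(u/\tau)}\Delta\,du\ge\mathcal Q(f)\ge\tfrac14\kappa f''(0)^2.$$
Adding the two bounds, we find that $\frac14f''(0)^2(2b_\infty^4\rho_\infty+\kappa)\le1$. On the other hand, Lemma 5.2 yields
$$v^\star I_Nv=\rho\big(\tfrac14f''(0)^2\omega^2+o(1)\big).$$
This proves (5.5), and hence (3.2).

Finally, $\|I_N\|\le C$ for all $x$ by Lemma 5.1, and $\pi(|x|>\Delta^{-1/4})=O(\Delta^2)=o(\min(1,\rho))$. Integration of (3.2) completes the proof. ∎

**Proof of Theorem 3.3.** We use two classical facts [2]. The weight $\exp(-C|y|^\gamma)$ has an indeterminate moment problem on $\mathbb R$ if $\gamma<1$, and on a half-line if $\gamma<1/2$. For an indeterminate measure with orthonormal polynomials $P_k$, the sum $\sum_k|P_k(\zeta)|^2$ is locally bounded on $\mathbb C$.

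By Lemma 5.3(iii), the polynomials with $\mathbb E\,p(Y)^2=\Delta$ are therefore uniformly bounded on $|\zeta|\le2$, regardless of their degree. Lemma 5.2 with $\tau=1$ gives $\partial_\beta\mathbb E\,p(Y)=O(\Delta)$. Thus $\|I_N\|\le C\Delta$ for $|x|\le\Delta^{-1/4}$, by (2.4). The remaining $x$ contribute $O(\Delta^2)$, as before. ∎

**Proof of Theorem 4.2.** Let $m(x,\beta)=\mathbb E_{x,\beta}\,p_\Delta(Y)$, and define
$$g(\Delta,y,x,\beta)=w(x,\beta)\big(p_\Delta(y-x)-m(x,\beta)\big),\qquad w=1_{\{|x|\le\Delta^{-1/4}\}}\frac{(1+1/\rho)\,(\partial_\beta b^2)^\star}{2b^4+\kappa/\rho}.$$
The weight $w$ and its $\beta$-derivatives are bounded uniformly in $\Delta$. The matrices $\bar{\mathcal I}=(1+1/\rho)\mathcal I[\rho]$ and their inverses are bounded too. By (5.4), $B_\Delta=-\Delta(\bar{\mathcal I}+o(1))$, and the estimating function is regular.

Fix a sampling scheme, and write $x_i=X_{(i-1)\Delta_n}$ and $Y_i=X_{i\Delta_n}-x_i$. For uniformly bounded, uniformly Lipschitz functions $\phi_n$,
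$$\frac1n\sum_{i=1}^n\phi_n(x_i)-\int\phi_n\,d\pi\overset{\mathbb P}{\longrightarrow}0. \tag{5.6}$$
For a fixed function, this follows from the ergodic theorem and $\sup_{t\le\Delta_n}\mathbb E|X_t-X_0|\to0$. The general case follows by the Arzelà–Ascoli theorem and stationarity. Stationarity also shows that the indicator in $w$ does not affect such averages.

Put $\varepsilon_n^2=(1+1/\rho_n)/n$, which tends to zero. By the martingale property and (5.4), $G_n(\beta_0)=O_{\mathbb P}(\varepsilon_n)$. Moreover,
$$\partial_\beta G_n(\beta)=\frac1{n\Delta_n}\sum_i\partial_\beta w(x_i,\beta)\big(p_\Delta(Y_i)-m(x_i,\beta)\big)-\frac1{n\Delta_n}\sum_iw(x_i,\beta)\,\partial_\beta m(x_i,\beta).$$
At $\beta_0$, the first term is again $O_{\mathbb P}(\varepsilon_n)$. Its Lipschitz constant in $\beta$ is $O_{\mathbb P}(1)$, because $\mathbb E_{x,\beta}|p_\Delta(Y)|$ and $\partial_\beta m$ are $O(\Delta)$. Applying (5.4) and (5.6) to the second term, we get, uniformly on a ball around $\beta_0$,
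$$\|\partial_\beta G_n(\beta)+\bar{\mathcal I}\|\le o_{\mathbb P}(1)+O_{\mathbb P}(1)\|\beta-\beta_0\|.$$
With probability tending to one, $\beta\mapsto\beta+\bar{\mathcal I}^{-1}G_n(\beta)$ is thus a contraction of the closed ball of radius $\sqrt{\varepsilon_n}$ around $\beta_0$ into itself. Its fixed point solves the estimating equation, and
$$\hat\beta_n-\beta_0=\bar{\mathcal I}^{-1}G_n(\beta_0)+o_{\mathbb P}(\varepsilon_n).$$
This proves the rate.

Let $\sigma_n^2=\Delta_n^2(1+1/\rho_n)$. Then $G_n(\beta_0)/\varepsilon_n=n^{-1/2}\sum_iw(x_i,\beta_0)\xi_i$, where $\xi_i=(p_\Delta(Y_i)-m(x_i,\beta_0))/\sigma_n$. By (5.4) and (5.6), the predictable variation of this martingale is $\bar{\mathcal I}+o_{\mathbb P}(1)$. Lemma 5.4, applied on the $i$th interval, gives on the support of $w$
$$\xi_i=\frac{\Delta_n}{\sigma_n}\,b^2\chi_i+\frac{V_i}{\sigma_n}+o_{L^2}(1).$$
The first term has bounded fourth moments. The second tends to zero in $L^2$ if $\rho_n\to\infty$. It is also bounded by $C(\tau_n/\Delta_n)^{1/2}$, which is $o(\sqrt n)$ if $n\Delta_n/\tau_n\to\infty$. In either case the Lindeberg condition holds. The martingale central limit theorem, applied along subsequences on which $\bar{\mathcal I}$ converges, completes the proof. ∎

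**Proof of Theorem 4.3.** If $\liminf\rho>0$, then $\log N\ge c\Delta^{-1/10}$, so (3.1) holds. Sufficiency in (i) and (ii) now follows from Theorem 4.2.

For necessity, we may increase $N$ to the least integer satisfying (3.1) wherever it is smaller, since this changes $\rho$ by $o(1)$. Suppose that $\rho\to\rho_\infty<\infty$ along a sequence $\Delta^{(k)}\downarrow0$, and put $\mathcal I^{(k)}=\mathcal I_N(\Delta^{(k)})$. By Theorem 3.1, $\mathcal I^{(k)}\to0$ if $\rho_\infty=0$. Otherwise, $\mathcal I^{(k)}\to\mathcal I[\rho_\infty]\le(1-c)\mathcal I$. Under the assumptions of Theorem 3.3, $\mathcal I^{(k)}\to0$ along any sequence.

Consider a regular estimating function, first with $\Delta=\Delta^{(k)}$ fixed. The sampled chain is stationary and has a positive transition density, so it is ergodic. By the ergodic theorem and the martingale central limit theorem, uniformly for bounded $u$,
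$$\Delta\sqrt n\,G_n(\beta_0+u/\sqrt n)=\Xi_n+B_\Delta u+o_{\mathbb P}(1),\qquad \Xi_n\overset{\mathcal D}{\longrightarrow}\mathcal N_d(0,\Gamma_\Delta).$$
Let $D_r$ be the closed ball of radius $r$ around zero, and $P_{n,k}(r)$ the probability that $G_n$ has a root in $\beta_0+D_r/\sqrt n$. By (2.3) and Anderson's inequality,
$$\limsup_nP_{n,k}(r)\le\mathcal N_d\big(0,B_\Delta^{-1}\Gamma_\Delta(B_\Delta^\star)^{-1}\big)(D_r)\le\mathcal N_d\big(0,(\mathcal I^{(k)})^{-1}\big)(D_r).$$

Choose increasing $n_k\ge k/\Delta^{(k)}$ such that $P_{n_k,k}(r)$ exceeds the right-hand side by at most $1/k$ for $r=1,\dots,k$. Setting $\Delta_n=\Delta^{(k)}$ for $n_k\le n<n_{k+1}$ defines a sampling scheme. If $\mathcal I^{(k)}\to0$, then $P_{n_k,k}(r)\to0$ for every $r$, which excludes tightness. If $0<\rho_\infty<\infty$, then $\limsup_kP_{n_k,k}(1)<\mathcal N_d(0,\mathcal I^{-1})(D_1)$, which excludes efficiency. ∎

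### 5.3 Proofs of Main Lemmas

**Proof of Lemma 5.1.** We use the integration by parts of [9], conditionally on $J$. Given $J$, the process $X-J$ solves an equation with coefficients $a(\cdot+J_t)$ and $b(\cdot+J_t,\beta)$, whose derivatives are bounded uniformly in $J$. The standard moment bounds for its derivatives, including Malliavin derivatives $\mathsf D_t$ [22, Section 2.2], are therefore uniform in $J$ and $x$.

Write $\dot b=\partial_\beta b$, $b'=\partial_xb$ and $U_t=\partial_xX_t$. Variation of constants gives $\mathsf D_tX_\Delta=U_\Delta U_t^{-1}b(X_t)$ and $\partial_\beta X_\Delta=U_\Delta F$, where
$$F=\int_0^\Delta U_t^{-1}\dot b(X_t)\big(dW_t-b'(X_t)\,dt\big).$$
With $u_t=U_t/(\Delta b(X_t))$, we have $\partial_\beta p(Y)=F\int_0^\Delta\mathsf D_t(p(Y))\,u_t\,dt$. The required identity thus holds for the Skorokhod integral of $Fu$,
$$S=F\int_0^\Delta u_t\,dW_t-\int_0^\Delta u_t\,\mathsf D_tF\,dt.$$

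In every $L^k$, conditionally on $J$, we have $U_t^{\pm1}=1+O(\sqrt\Delta)$, while $\mathsf D_tX_s$ and $\mathsf D_tU_s^{-1}$ are $O(1)$. Hence $\mathsf D_tF=\dot b(X_t)+O(\sqrt\Delta)$, and
$$S=\frac1\Delta\left(\int_0^\Delta\dot b(X_t)\,dW_t\int_0^\Delta\frac{dW_t}{b(X_t)}-\int_0^\Delta\frac{\dot b(X_t)}{b(X_t)}\,dt\right)+O(\sqrt\Delta).$$
In particular, $\mathbb E(\|S\|^2\mid J)\le C$, so $\|S1_{A^c}\|_2\le C\sqrt\Delta$. On $A$, for $|x|\le\Delta^{-1/4}$, (5.1) allows us to replace $X_t$ by $x$ with error $O(\sqrt\Delta)$. This leaves $(\dot b/b)\chi$. ∎

**Proof of Lemma 5.2.** Let $A'=A\cap\{\tau|Y|\le1\}$. By (5.2) and $\tau\sqrt\Delta\le\Delta^{1/4}$, the probability of $A\setminus A'$ is smaller than any power of $\Delta$. We use Taylor's formula and Cauchy's estimates on $A'$, and Hölder's inequality on $A\setminus A'$. This gives
$$\mathbb E(p(Y)\chi1_A)=\mathbb E\Big(\big(f(0)+f'(0)\tau Y+\tfrac12f''(0)\tau^2Y^2\big)\chi1_A\Big)+O(\tau^3\Delta^{3/2}).$$
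Here $\mathbb E(\chi1_A)=0$. By (5.2), $\mathbb E(Y\chi1_A)=O(\Delta)$ and $\mathbb E(Y^2\chi1_A)=2b^2\Delta+O(\Delta^{5/4})$. This proves the second assertion. The third follows from Lemma 5.1, whose error term contributes $O(\Delta\tau^{-1/2})$.

For the first assertion, note that
$$\big\|(f(0)+f'(0)\tau Y)1_{A'}\big\|_2\le\sqrt{\Delta/\tau}+C\tau^2\Delta\le C\epsilon\tau\sqrt\Delta.$$
By (5.2), the Gram matrix of $1$ and $Y/\sqrt\Delta$ on $A'$ is $\operatorname{diag}(1,b^2)+o(1)$. The left-hand side is therefore at least $c(|f(0)|+\tau\sqrt\Delta\,|f'(0)|)$. ∎

**Proof of Lemma 5.3.** Let $p_t^0(v,u)$ be the transition density from $v$ to $u$ of (1.1) without jumps. Put $\Phi(u)=\int_0^udv/b(v)$ and $\mu=(a/b-b'/2)\circ\Phi^{-1}$. Girsanov's theorem gives the representation [6]
$$p_t^0(v,u)=\frac{e^{-(\Phi(u)-\Phi(v))^2/(2t)}}{b(u)\sqrt{2\pi t}}\;\mathbb E\exp\left(\int_{\Phi(v)}^{\Phi(u)}\mu-\frac12\int_0^t(\mu^2+\mu')(\mathsf B_s)\,ds\right),$$
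where $\mathsf B$ is a Brownian bridge from $\Phi(v)$ to $\Phi(u)$. Both $\mu$ and $\mu'$ grow at most linearly. For fixed $K$ and $|v-u|\le K\sqrt t$, Jensen's inequality shows that the expectation is at least $1-o(1)$ as $t(1+u^2)\to0$. Integrating in $v$ and then letting $K$ grow, we get
$$\int_{|v-u|\le t^{1/3}}p_t^0(v,u)\,dv\ge1-o(1)\quad\text{as }t(1+u^2)\to0.$$

Let $u=x+y$. Decomposing at the last jump time,
$$\psi(y)=\int_0^\Delta e^{-\lambda(\Delta-t)}\,\mathbb E\int p^0_{\Delta-t}(X_t+z,u)\,\nu(dz)\,dt.$$
Suppose that $\nu(dz)\ge\underline q(z)\,dz$, and that $0<h\le\Delta$ satisfies $h(1+u^2)\le C\sqrt\Delta$. Then
$$\psi(y)\ge(1-o(1))\int_{\Delta-h}^\Delta\mathbb E\Big(\inf_{|z-(u-X_t)|\le\Delta^{1/3}}\underline q(z)\Big)\,dt. \tag{5.7}$$
By (5.1), $\mathbb P(|X_t-x|\le\Delta^{1/3})\to1$ uniformly for $t\le\Delta$. Taking $h=\Delta$ gives (i), and taking $h=\Delta/(1+y^2)$ gives (iii).

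For (ii), let $y>\delta$, the other case being symmetric. Take $h=e^{-4L}$. By (5.7),
$$\psi(y)\ge ch\inf_{\Delta-h\le t\le\Delta}\mathbb P(|X_t-u|\le2\delta). \tag{5.8}$$
Fix such a $t$. We bring the process near $u$ by large jumps during $[0,t-h]$, and correct its position by small jumps during $(t-h,t]$.

*Large jumps.* By Lemma A.1(ii), there is $z\le L^2$ with $(L+H_+(z))/z\le(1+o(1))s_+(L)$. Then $z\ge c$ and $H_+(z)\le CL^3$. Since $H_+$ grows at least linearly, a sufficiently large constant in $z'=CL^3$ ensures that
$$\mathbb P(z\le Z\le z')\ge\tfrac12e^{-H_+(z)}.$$
Let $\bar z=\mathbb E(Z\mid z\le Z\le z')$ and $k=\lfloor y/\bar z\rfloor\le y/z$. Consider the event that exactly $k$ jumps occur in $[0,t-h]$, that all lie in $[z,z']$, and that their sum is within $2z'\sqrt k$ of $k\bar z$. Since $t-h\ge\Delta/2$, Chebyshev's inequality shows that its probability is at least
$$\frac{3e^{-\lambda}}{4\,k!}\Big(\frac{\lambda\Delta}4e^{-H_+(z)}\Big)^k\ge ce^{-k(L+H_+(z)+C)}\ge ce^{-(1+o(1))ys_+(L)}.$$
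Given this event, (5.1) shows that with probability at least $1/2$,
$$|X_{t-h}-u|\le r:=C\big(L^3\sqrt{1+y}+\Delta y\big).$$

*Small jumps.* Start from any $x'$ with $|x'-u|\le r$, and let $j=\lceil r/\delta\rceil$. Require exactly $j$ jumps in time $h$, each within $\delta/j$ of $(u-x')/j$. These sizes lie in $[-2\delta,2\delta]$, so the probability is at least
$$e^{-\lambda}(2q_0\delta h/j^2)^j\ge e^{-CrL}.$$
Their sum is within $\delta$ of $u-x'$. Since $\sqrt h+h(|x'|+r)\to0$, (5.1) shows that the process ends within $2\delta$ of $u$ with conditional probability at least $1/2$.

The Markov property and (5.8) now give (5.3). ∎

**Proof of Lemma 5.4.** Fix $\eta\in(0,1)$. The constraints in (2.2) are finitely many continuous linear conditions on $\phi$. They can therefore be met by some $\phi\in C_c^\infty(-1,1)$ whose transform $f$ is real and has $\kappa\le\mathcal Q(f)\le\kappa+\eta$. Put $f_\Delta(y)=\bar\tau^{-2}f(\bar\tau y)$.

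*Approximation by a polynomial.* Choose $\varepsilon>0$ and an integer $k\ge2$ such that $\phi$ is supported in $|t|\le(1-\varepsilon)^2(1-1/k)^2$. With $\ell=\log N$, apply Lemma A.4 to
$$\sigma_j^\pm=\tfrac12(1-\varepsilon)\,s_\pm\big((1-j/k)\ell\big),\qquad j=1,\dots,k-1.$$
By Lemma A.1(i), the bandwidth $U$ of that lemma satisfies
$$U\ge\frac{(1-\varepsilon)^2}{2\pi}\int_0^{(1-1/k)\ell}(s_++s_-)\ge(1-\varepsilon)^2(1-1/k)^2\tau(N).$$
By Lemma A.2, its weight satisfies $\mathbb E\,\Omega(Y)^2\le\sum_j2e^{-K_j}\le2k$. There is thus a polynomial $p_\Delta\in\mathcal P_N$, free of $x$ and $\beta$, with
$$\|p_\Delta(Y)-f_\Delta(Y)\|_2\le C\exp(-N^{1/k})=o(\Delta).$$

*Decomposition.* Let $V=f_\Delta(Y)1_{A^c}$. Since $|f_\Delta(y)-y^2|\le C\bar\tau|y|^3$, (5.2) gives $\|(f_\Delta(Y)-b^2W_\Delta^2)1_A\|_2=O(\Delta^{5/4})$. Also, $\|W_\Delta^21_{A^c}\|_2=O(\Delta^{3/2})$. Hence $\|R\|_2=o(\Delta)$. The bound $|V|\le C\bar\tau^{-2}$ holds with $C$ independent of $\eta$, because $\sup f^2\le\int f^2\le(\kappa+1)/\min(q_+,q_-)$.

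Two or more jumps contribute $O(\Delta^2\bar\tau^{-4})=o(\Delta\bar\tau^{-5})$ to $\mathbb EV^2$. Given exactly one jump, of size $z$, write $Y=z+\xi_z$. By (5.1), $\mathbb E\xi_z^2\le C(\Delta+\Delta^2z^2)$. The contribution of this case is
$$e^{-\lambda\Delta}\Delta\bar\tau^{-5}\cdot\bar\tau\int\mathbb Ef(\bar\tau z+\bar\tau\xi_z)^2\,\nu(dz).$$
Since $f$ decreases rapidly, $f(u+v)^2\le C(1+v^2)/(1+u^2)$. The region $|z|>\delta$ therefore contributes $O(\bar\tau^{-1}+\bar\tau\Delta^2)$ to the second factor. On $|z|\le\delta$, substitute $u=\bar\tau z$. Since $\bar\tau^2\Delta\to0$, dominated convergence gives the limit $\mathcal Q(f)$. Letting $\eta$ tend to zero sufficiently slowly with $\Delta$ proves the decomposition.

*Moments.* We have $\mathbb E|V|\le C\Delta\bar\tau^{-2}$, which gives $\mathbb E|p_\Delta(Y)|\le C\Delta$. By Lemma 5.1,
$$\mathbb E(b^2W_\Delta^2S)=\Delta(\partial_\beta b^2+o(1)),\qquad \|\mathbb E(VS)\|\le C\sqrt\Delta\,\|V\|_2=o(\Delta),\qquad \mathbb E(RS)=o(\Delta).$$
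Finally, $\operatorname{Cov}(W_\Delta^2,V)=O(\Delta^2\bar\tau^{-2})$ and $\Delta\bar\tau^{-5}=\Delta^2/\rho+O(\Delta^{9/4})$. These estimates give (5.4). ∎

## Appendix A Auxiliary Results

### A.1 Tail Estimates

Assumptions 2.1 and 2.2 hold in this subsection.

**Lemma A.1.** For each sign:

(i) The function $s_\pm$ is non-decreasing, and $c\le s_\pm(L)\le CL$ for $L\ge1$. For $t\ge1$, $\int_0^{tL}s_\pm\le t^2\int_0^Ls_\pm$.

(ii) Restricting the infimum in (2.1) to $z\le L^2$ changes it by a factor $1+o(1)$ as $L\to\infty$.

(iii) For $0<\varepsilon<1$ and $L\ge1$, $\mathbb E\exp((1-\varepsilon)s_\pm(L)Z^\pm)\le1+e^L/\varepsilon$. ⋄

*Proof.* We omit the sign. Monotonicity is clear. The lower bound in (i) holds because $H(z)\ge cz$ for large $z$, and the upper bound follows by taking $z=\delta$. Since $H\ge0$, we have $s(tL)\le ts(L)$, which gives the integral inequality.

Part (ii) is trivial if $H$ is eventually infinite. Otherwise, $(L+H(z))/z$ is at least $(1-o(1))h(L^2)$ for $z\ge L^2$, and equals $(1+o(1))h(L^2)$ at $z=L^2$.

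For (iii), integrate the tail bound $e^{-H(z)}\le e^{L-s(L)z}$. ∎

**Lemma A.2.** Fix $0<\varepsilon<1$. For all sufficiently large $L$ and small $\Delta$, uniformly for $|x|\le\Delta^{-1/4}$ and $\beta\in\Theta$,
$$\mathbb E\exp\big((1-\varepsilon)s_\pm(L)Y^\pm\big)\le\exp(e^L).$$
⋄

*Proof.* Consider the upper sign. Let $M^*=\sup_{t\le\Delta}|\int_0^tb(X_s)dW_s|$, and let $J^\uparrow$ be the sum of the positive jumps in $[0,\Delta]$. Writing the equation from the last time before $t$ at which $X\le x$, we obtain
$$(X_t-x)^+\le\Delta|a(x)|+2M^*+J^\uparrow+C\int_0^t(X_s-x)^+ds.$$
By Gronwall's inequality, $Y^+\le e^{C\Delta}(\Delta|a(x)|+2M^*+J^\uparrow)$.

Put $\theta=(1-\varepsilon/2)s_+(L)$, which exceeds $e^{C\Delta}(1-\varepsilon)s_+(L)$ for small $\Delta$. Since $b$ is bounded, $\mathbb E(e^{2\theta M^*}\mid J)\le Ce^{C\Delta\theta^2}$. Moreover, $\mathbb Ee^{\theta J^\uparrow}\le\exp(\lambda\Delta\,\mathbb Ee^{\theta Z^+})$. By Lemma A.1, the logarithm of the required expectation is at most $CL^2+\lambda\Delta(1+2e^L/\varepsilon)\le e^L$. ∎

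### A.2 Polynomials and Band-Limited Functions

**Lemma A.3.** Let $\tau_k\to\infty$, let $p_k$ be real polynomials, and let $Q_k\ge0$ vanish on $[-\delta,\delta]$. Suppose that
$$\int p_k^2e^{-Q_k}dy\le\frac C{\tau_k},\qquad \int\frac{Q_k(y)}{y^2}\,dy\le(2\pi+o(1))\tau_k.$$
Then a subsequence of $f_k=p_k(\cdot/\tau_k)$ converges locally uniformly on $\mathbb C$ to an element of $PW$. ⋄

*Proof.* Let $\zeta$ lie in a bounded set, with $v=|\operatorname{Im}\zeta|>0$. Consider the Poisson measure
$$P(dy)=\frac{v}{\pi\tau_k}\,\frac{dy}{|y-\zeta/\tau_k|^2}.$$
Its density is at most $\tau_k/(\pi v)$, and equals $(1+o(1))v/(\pi\tau_ky^2)$ for $|y|>\delta$. The Poisson inequality for $\log|p_k|$ and Jensen's inequality give
$$\log|f_k(\zeta)|^2\le\int\log(p_k^2e^{-Q_k})\,dP+\int Q_k\,dP\le\log(C/v)+(2+o(1))v.$$
Since $v^{-1/2}$ is locally integrable, averaging over unit discs shows that the $f_k$ are locally bounded, and that every limit satisfies $|f(\zeta)|\le Ce^{|\operatorname{Im}\zeta|}$. Also $\int_{|u|\le\delta\tau_k}f_k^2\,du\le C$, so $f\in L^2(\mathbb R)$. The theorems of Montel and Paley–Wiener complete the proof. ∎

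**Lemma A.4.** Fix an integer $k\ge2$, $0<\varepsilon<1$, and $C_0>1$. The following holds for all sufficiently large $N$, with $\ell=\log N$. For $j=1,\dots,k-1$, let $\sigma_j^\pm\in[1/C_0,C_0\ell]$ be non-increasing in $j$. Put $w_j=\sigma_j^++\sigma_j^-$, $K_j=N^{1-j/k}$, and
$$\Omega(y)=\max_j\exp(\sigma_j^+y^++\sigma_j^-y^--K_j),\qquad U=\frac{(1-\varepsilon)\ell}{\pi k}\sum_{j=1}^{k-1}w_j.$$
For every real function $f(y)=\int_{-U}^U\phi(u)e^{iuy}du$ with $\phi\in L^1$, there is $p\in\mathcal P_N$ such that
$$|f-p|\le\|\phi\|_1\exp(-N^{1/k})\,\Omega\quad\text{on }\mathbb R.$$
⋄

*Proof.* By the Hahn–Banach and Riesz theorems, it suffices to bound $|\int f\,dm|$ for signed measures $m$ that annihilate $\mathcal P_N$ and satisfy $\int\Omega\,d|m|\le1$. Let $F(\zeta)=\int e^{\zeta y}m(dy)$. This function is analytic and bounded by $e^{K_j}$ on the strip
$$\mathcal S_j=\{-\sigma_j^-<\operatorname{Re}\zeta<\sigma_j^+\},$$
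and it has a zero of order greater than $N$ at the origin. We prove by induction on $j$ that
$$\log|F(iu)|\le-K_j\quad\text{for }|u|\le U_j:=\frac{(1-\varepsilon)\ell}{\pi k}(w_1+\dots+w_j). \tag{A.1}$$
The case $j=k-1$ gives the lemma, since $\int f\,dm=\int\phi(u)F(iu)\,du$.

The map $\zeta\mapsto\exp(i\pi(\zeta+\sigma_j^-)/w_j)$ takes $\mathcal S_j$ onto the upper half-plane. Writing $\vartheta_j=\pi\sigma_j^-/w_j$, we find that the Green function of $\mathcal S_j$ satisfies
$$\mathcal G_j(iu,it)=\frac12\log\left(1+\frac{\sin^2\vartheta_j}{\sinh^2(\pi(u-t)/(2w_j))}\right)\ge c\,\ell^{-2}e^{-\pi|u-t|/w_j}, \tag{A.2}$$
because $\sin\vartheta_j\ge c/\ell$. The same map gives $\mathcal G_j(\zeta,it)\le\log\coth\big(\pi|\operatorname{Im}\zeta-t|/(2w_j)\big)$ throughout the strip.

For $j=1$, the Schwarz lemma gives $\log|F|\le K_1-N\mathcal G_1(\cdot,0)$. By (A.2), for $|u|\le U_1$ and large $N$,
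$$\log|F(iu)|\le K_1\big(1-c\,\ell^{-2}N^{\varepsilon/k}\big)\le-K_1.$$

Suppose that (A.1) holds for $j-1$. For large $N$, the interval $E=[U_{j-1}-w_j,U_{j-1}]$ lies in $[0,U_{j-1}]$, so $\log|F|\le-K_{j-1}$ on $iE$. Define the Green potential
$$\Psi(\zeta)=\frac1{w_j}\int_E\mathcal G_j(\zeta,it)\,dt.$$
It is continuous, harmonic off $iE$, and zero on $\partial\mathcal S_j$. It is bounded by $\int_{\mathbb R}\log\coth(\pi|t|/2)\,dt=\pi/2$. Hence $\log|F|-K_j+\frac12K_{j-1}\Psi$ is subharmonic and bounded above on $\mathcal S_j\setminus iE$, with non-positive upper limits at all finite boundary points. By the Phragmén–Lindelöf principle, it is non-positive.

For $U_{j-1}\le u\le U_j$, (A.2) gives $\Psi(iu)\ge c\,\ell^{-2}N^{-(1-\varepsilon)/k}$. Since $K_{j-1}=N^{1/k}K_j$, we again obtain
$$\log|F(iu)|\le K_j\big(1-c\,\ell^{-2}N^{\varepsilon/k}\big)\le-K_j.$$
Smaller $u\ge0$ are covered by the induction hypothesis, and negative $u$ by $|F(-iu)|=|F(iu)|$. This proves (A.1). ∎
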